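\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\supp}{\operatorname{supp}}

\title{Robust Average-Reward Learning under Weak Communication: A Short Proof without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

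\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample theorem of Lu, Chen, and Si for distributionally robust average-reward reinforcement learning. The theorem covers Kullback--Leibler, $f_k$, total variation, and Wasserstein balls under SA- and S-rectangularity, and its original proof analyzes a dual problem for each of these eight models. We replace all eight analyses by one observation: mixing a feasible distribution and the center of its ball with a common third distribution preserves feasibility. Comparing the algorithm's output directly with the true bias function then gives both the gain bound and the policy bound, for the same algorithm and with smaller constants. We also give a short proof that the bias function exists. Apart from elementary facts, the only result used without proof is the Chernoff bound.
\end{abstract}

\section{Introduction}\label{sec:introduction}

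Distributionally robust reinforcement learning seeks a policy that performs well under every transition kernel close to a nominal one \citep{iyengar,nilim,wiesemann}. The nominal kernel is known only through samples, so the learner works with an uncertainty set whose center is slightly wrong. A finite-sample analysis must determine how far this error moves the Bellman operator, and what that movement costs in the long run.

For the average-reward criterion, \citet[Theorem~1]{lu} answer both questions without ergodicity assumptions. With $n$ samples per state-action pair, they show that a discounted plug-in algorithm estimates the robust optimal gain within $\widetilde O(H/\sqrt{np_\wedge})$ and returns an $\widetilde O(H/(p_\wedge\sqrt n))$-optimal policy. Here $H\ge1$ is the span of any robust optimal bias function, and $p_\wedge$ is the least nonzero nominal transition probability. Much of their proof concerns the first question, which they treat through a separate dual formula for each uncertainty model.

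This paper proves the same theorem from three short lemmas. The simplifications are as follows.
\begin{itemize}
\item \textbf{One perturbation argument for all eight models.} If an empirical row $\widehat p$ has relative error at most $\eta$, then $\widehat p=(1-\eta)p+\eta\nu$ for some distribution $\nu$. By convexity, the map
\[
q\longmapsto(1-\eta)q+\eta\nu
\]
sends the ball around $p$ into the ball of the same radius around $\widehat p$. It changes the expectation of a function by at most $\eta$ times its span (Lemma~\ref{lem:perturbation}). No row becomes more costly, so a budget shared among actions needs no further argument.
\item \textbf{Direct comparison with the bias function.} The true bias function nearly solves the empirical Bellman equation. Taking the maximum and minimum of its difference from the computed value bounds the estimation error at once (Lemma~\ref{lem:deterministic}). The true discounted problem does not appear in the error analysis.
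\item \textbf{Bellman existence by rescaling.} If the discounted values had unbounded span, a rescaled limit would produce two disjoint closed sets of states, which the assumptions forbid (Proposition~\ref{prop:existence}). This requires neither hitting times nor a minimax theorem.
\end{itemize}
As a by-product, choosing the discount factor from the data lowers the policy error to $\widetilde O(H/\sqrt{np_\wedge})$ (Corollary~\ref{cor:adaptive}).

Section~\ref{sec:literature} discusses earlier work and the origin of each ingredient. Section~\ref{sec:preliminaries} defines the model, and Section~\ref{sec:results} states the results. Appendices~\ref{app:basic}--\ref{app:main} contain the complete proofs.

\section{Literature Review}\label{sec:literature}

\textbf{Distributionally robust average-reward RL.}
The closest work is \citet{lu}, which contains the only earlier proof of the theorem that we know of. Their discount factor $1-n^{-1/2}$ and their relative-error event come from \citet{chen}, who treat uniformly ergodic SA-rectangular divergence models. Both papers bound the operator error through duality, as do \citet{li} for discounted S-rectangular models. \citet{yang} obtain sharper, minimax-optimal rates for SA-rectangular total variation balls under a unichain assumption. \citet{latham} show that the worst-case expectation over a Kullback--Leibler ball is not uniformly $\ell_1$-Lipschitz in the center, so relative error cannot simply be replaced by $\ell_1$ error in Lemma~\ref{lem:perturbation}. On the structural side, \citet{wangsi} develop the constant-gain Bellman theory on which \citet{lu} rely, and \citet{wangatia} treat state-dependent gains under SA-rectangularity.

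\textbf{Sources of the techniques.}
Lemma~\ref{lem:perturbation} combines two classical devices: the splitting of a minorized distribution \citep{nummelin} and the joint convexity of divergences \citep[see][]{csiszar} and transport costs. Our main contribution is to use them in place of the dual analysis. Lemma~\ref{lem:verification} is the robust form of the standard bounds on the gain by Bellman residuals \citep{odoni,puterman}. Discounted values are compared with bias functions by \citet{wei} and, in the robust setting, by \citet{wangsi} and \citet{lu}. We apply that comparison to the empirical operator instead of the true one. The policy step, which uses the empirical value as a test function and bounds its span by the estimation error, follows \citet{lu}. The rescaling in Proposition~\ref{prop:existence} is the recession-function method of \citet{gaubert} and \citet{akian}. The two facts about supports used there appear in \citet{lu}, who credit the one for distances to \citet{wangsi}. Each of these ingredients is proved below in the form needed.

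Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[htbp]
\caption{The two proofs, step by step. The constants are those of the sample-size condition, the gain bound, and the policy bound.}
\label{tab:comparison}
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.42\linewidth}p{0.27\linewidth}}
\toprule
Step & \citet{lu} & This paper\\
\midrule
Operator error & Eight dual formulas, a five-lemma envelope argument, and eight separate bounds (their Appendices B and C) & One mixture (Lemma~\ref{lem:perturbation})\\
\addlinespace
Gain and policy errors & Nine lemmas, passing through the true discounted value (their Appendices D--F) & Direct comparison (Lemmas~\ref{lem:verification} and~\ref{lem:deterministic})\\
\addlinespace
Bellman existence & Imported covering and hitting-time lemmas, Sion's theorem, and a separate proof for distances (their Appendix A) & One rescaled limit (Proposition~\ref{prop:existence})\\
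\addlinespace
Constants & $16,\ 16,\ 151$ & $3,\ 6,\ 30$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}\label{sec:preliminaries}

The model is that of \citet{lu}, written so that the eight cases share one notation.

\subsection{Markov Decision Process}

The state space $\cS$ and action space $\cA$ are finite. The reward is $r:\cS\times\cA\times\cS\to[0,1]$, and the nominal kernel has rows $p_{s,a}$ in the probability simplex $\Delta(\cS)$. Its least nonzero entry is $p_\wedge$. We write $q[v]=\sum_xq(x)v(x)$ and $\Span(v)=\max v-\min v$. Vector inequalities are componentwise, and scalars are identified with constant vectors.

A policy $\pi\in\Pi_{\mathrm{HD}}$ draws the action $A_t$ from a distribution $\pi_t(\cdot\mid h_t)$, where $h_t=(S_0,A_0,\ldots,S_t)$ is the history. The stationary policies $\pi:\cS\to\Delta(\cA)$ form the subclass $\Pi_{\mathrm{SR}}$.

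\begin{definition}[Weak communication]\label{def:wc}
The nominal MDP is weakly communicating if there is a set $C\subseteq\cS$ such that any two states of $C$ can reach each other under some stationary policy, and no state outside $C$ is recurrent under any stationary policy.
\end{definition}

\subsection{Robust MDPs and Rectangularity}

For $f(t)=t\log t$, or for $f(t)=f_k(t)=(t^k-kt+k-1)/(k(k-1))$ with $k>1$, put
\[
D_f(q,p)=\sum_{x\in\supp p}p(x)f\bigl(q(x)/p(x)\bigr)\quad\text{if }q\ll p,
\]
and $D_f(q,p)=\infty$ otherwise. These are the divergences $D_{\mathrm{KL}}$ and $D_{f_k}$. For a metric $\rho$ on $\cS$ and $\ell\in[1,\infty)$, put
\[
d_{\mathrm{TV}}(q,p)=\tfrac12\|q-p\|_1,
\qquad
W_\ell^\ell(q,p)=\min_\xi\sum_{x,y}\rho(x,y)^\ell\xi(x,y),
\]
where $\xi$ ranges over the couplings of $q$ and $p$. Given a radius $\delta\ge0$, let the cost $D$ and budget $b$ be one of
\[
(D,b)=(D_{\mathrm{KL}},\delta),\quad(D_{f_k},\delta),\quad(d_{\mathrm{TV}},\delta),\quad(W_\ell^\ell,\delta^\ell).
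\]
In each case $D\ge0$ and $D(p,p)=0$, and $D(\cdot,p)$ is continuous on the closed set where it is finite.

\begin{definition}[Uncertainty sets]\label{def:sets}
Let $\cP=\prod_s\cP_s$, where $\cP_s$ consists of the tuples $q_s=(q_{s,a})_{a\in\cA}\in\Delta(\cS)^{\cA}$ satisfying
\[
\max_aD(q_{s,a},p_{s,a})\le b
\qquad\text{or}\qquad
\sum_aD(q_{s,a},p_{s,a})\le|\cA|\,b,
\]
under SA-rectangularity or S-rectangularity, respectively.
\end{definition}

Each $\cP_s$ is compact and contains the nominal tuple. For $\pi\in\Pi_{\mathrm{SR}}$ and $v\in\mathbb R^{\cS}$, define the Bellman operators
\begin{align*}
\cT^\pi(v)(s)&=\min_{q_s\in\cP_s}\sum_a\pi(a\mid s)\,q_{s,a}[r(s,a,\cdot)+v],\\
\cT^*(v)(s)&=\max_{\pi(\cdot\mid s)\in\Delta(\cA)}\cT^\pi(v)(s).
\end{align*}
Under SA-rectangularity, $\cT^\pi(v)(s)$ is linear in $\pi(\cdot\mid s)$, so a single action attains the maximum. Both operators are monotone and commute with the addition of constants. They are therefore nonexpansive in $\|\cdot\|_\infty$, and for $\gamma\in[0,1)$ the discounted operator $v\mapsto\cT^*(\gamma v)$ has a unique fixed point.

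\subsection{Long-Run Structure: Gain and Bias Span}

An adversary $\mathbf Q$ selects, at each time $t$, a kernel in $\cP$ as a function of $h_t$. The robust gain of a policy and the robust optimal gain are
\begin{align*}
g_\delta^\pi(s)&=\inf_{\mathbf Q}\limsup_{T\to\infty}\frac1T\operatorname E_{\mathbf Q}^\pi\Bigl[\sum_{t<T}r(S_t,A_t,S_{t+1})\Bigm|S_0=s\Bigr],\\
g_\delta^*(s)&=\sup_{\pi\in\Pi_{\mathrm{HD}}}g_\delta^\pi(s).
\end{align*}
The constant-gain Bellman equation asks for a bias function $u\in\mathbb R^{\cS}$ and a scalar $g$ with
\begin{equation}\label{eq:bellman}
\cT^*(u)=u+g.
\end{equation}
Every solution has $g=g_\delta^*(s)$ for all $s$ (Lemma~\ref{lem:verification}), so we may denote a solution by $(u_\delta^*,g_\delta^*)$.

\section{Structural Properties and Learning Guarantees}\label{sec:results}

We state the hypotheses and the existence result first, and then the algorithm and its guarantees.

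\subsection{Bellman Optimality Existence}

The following are the two alternative hypotheses of \citet{lu}. Put $\zeta=1$ under SA-rectangularity and $\zeta=|\cA|$ under S-rectangularity.

\begin{assumption}\label{ass:divergence}
The nominal MDP is weakly communicating, and either $D=D_{\mathrm{KL}}$ with $\zeta\delta<\log\frac1{1-p_\wedge}$, or $D=D_{f_k}$ with $\zeta\delta<p_\wedge/k$.
\end{assumption}

\begin{assumption}\label{ass:distance}
The cost $D$ is $d_{\mathrm{TV}}$ or $W_\ell^\ell$, and $\delta>0$.
\end{assumption}

\begin{proposition}\label{prop:existence}
Under either assumption, equation~\eqref{eq:bellman} has a solution.
\end{proposition}

Together with Lemma~\ref{lem:verification}, this recovers Propositions~1 and~2 of \citet{lu}. The proof is in Appendix~\ref{app:basic}.

\subsection{Robust Average-Reward Learning}

\textbf{Generative model.} For each $(s,a)$, the learner receives $n$ independent samples from $p_{s,a}$, with empirical distribution $\widehat p_{s,a}$. Using $\widehat p_{s,a}$ in place of $p_{s,a}$ in Definition~\ref{def:sets} gives the sets $\widehat\cP_s$ and the operators $\widehat\cT^\pi$ and $\widehat\cT^*$.

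\begin{algorithm}[H]
\caption{Discounted reduction \citep{chen,lu}}
\label{alg:main}
\begin{enumerate}
\item Set $\gamma=1-n^{-1/2}$ and solve $\widehat v=\widehat\cT^*(\gamma\widehat v)$.
\item Choose any $\widehat\pi\in\Pi_{\mathrm{SR}}$ with $\widehat\cT^{\widehat\pi}(\gamma\widehat v)=\widehat\cT^*(\gamma\widehat v)$, taking it deterministic under SA-rectangularity.
\item Return the policy $\widehat\pi$ and the gain estimate $(1-\gamma)\widehat v$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:divergence} or Assumption~\ref{ass:distance} hold, and let $(u_\delta^*,g_\delta^*)$ be any solution of~\eqref{eq:bellman}. For $\beta\in(0,1)$, put
\[
H=\max\{1,\Span(u_\delta^*)\},\qquad L=\log\frac{2|\cS|^2|\cA|}{\beta}.
\]
If $n>3L/p_\wedge$, then with probability at least $1-\beta$ the output of Algorithm~\ref{alg:main} satisfies both
\[
\Bigl\|\frac{\widehat v}{\sqrt n}-g_\delta^*\Bigr\|_\infty\le6H\sqrt{\frac{L}{np_\wedge}}
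\qquad\text{and}\qquad
\bigl\|g_\delta^*-g_\delta^{\widehat\pi}\bigr\|_\infty\le\frac{30HL}{p_\wedge\sqrt n}.
\]
\end{theorem}

\begin{remark}
\citet[Section~3.3]{lu} make the standing assumption $\Span(u_\delta^*)\ge1$, under which $H=\Span(u_\delta^*)$. Their Theorem~1 is the statement above with $16,16,151$ in place of $3,6,30$, and so it follows from Theorem~\ref{thm:main}. Assumptions~\ref{ass:divergence} and~\ref{ass:distance} serve only to make~\eqref{eq:bellman} solvable: the bounds hold for every nominal kernel and radius for which a solution exists. We do not revisit the separate estimates of $\Span(u_\delta^*)$ in their Theorems~2 and~3.
\end{remark}

On one event of probability at least $1-\beta$, the proof applies to all discount factors close enough to one. The discount factor may therefore depend on the samples. Let $N_\wedge$ be the least nonzero value among the observed counts $n\widehat p_{s,a}(x)$.

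\begin{corollary}\label{cor:adaptive}
In the setting of Theorem~\ref{thm:main}, let $n\ge12L/p_\wedge$ and run Algorithm~\ref{alg:main} with $\gamma=1-N_\wedge^{-1/2}$ instead. With probability at least $1-\beta$,
\[
\bigl\|(1-\gamma)\widehat v-g_\delta^*\bigr\|_\infty\le6H\sqrt{\frac{L}{np_\wedge}}
\qquad\text{and}\qquad
\bigl\|g_\delta^*-g_\delta^{\widehat\pi}\bigr\|_\infty\le\frac{37HL}{\sqrt{np_\wedge}}.
\]
\end{corollary}

For $\varepsilon\le1$, this variant learns an $\varepsilon$-optimal policy from $\widetilde O(|\cS||\cA|p_\wedge^{-1}H^2\varepsilon^{-2})$ samples. It saves a factor $p_\wedge^{-1}$ over Theorem~\ref{thm:main} and still needs no knowledge of $p_\wedge$ or $H$. Both results are proved in Appendix~\ref{app:main}.

\appendix

\section{Basic Properties}\label{app:basic}

This appendix shows that Bellman residuals bound the gain, and then proves Proposition~\ref{prop:existence}. The later appendices use only the first of these results.

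\begin{lemma}\label{lem:verification}
Let $v\in\mathbb R^{\cS}$ and $c\in\mathbb R$.
\begin{enumerate}
\item[(a)] If $\pi\in\Pi_{\mathrm{SR}}$ and $\cT^\pi(v)\ge v+c$, then $g_\delta^\pi\ge c$.
\item[(b)] If $\cT^*(v)\le v+c$, then $g_\delta^\pi\le c$ for every $\pi\in\Pi_{\mathrm{HD}}$.
\end{enumerate}
In particular, every solution $(u,g)$ of~\eqref{eq:bellman} has $g=g_\delta^*(s)$ for all $s$.
\end{lemma}

\begin{proof}
Put $X_t=r(S_t,A_t,S_{t+1})+v(S_{t+1})-v(S_t)$. The sum $\sum_{t<T}X_t$ differs from the $T$-step reward by at most $\Span(v)$, so the gain can be computed with $X_t$ in place of the reward. In (a), every adversary gives
\[
\operatorname E[X_t\mid h_t]\ge\cT^\pi(v)(S_t)-v(S_t)\ge c.
\]
In (b), let the adversary choose an element of $\cP_{S_t}$ that minimizes $\operatorname E[X_t\mid h_t]$ for the action distribution $\pi_t(\cdot\mid h_t)$. Then
\[
\operatorname E[X_t\mid h_t]\le\cT^*(v)(S_t)-v(S_t)\le c.
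\]
Taking expectations and averaging over $t$ proves both parts. For the last claim, take $(v,c)=(u,g)$, and in (a) use a policy with $\cT^\pi(u)=\cT^*(u)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
Let $v_\gamma=\cT^*(\gamma v_\gamma)$. Since $0\le r\le1$, we have $0\le v_\gamma\le1/(1-\gamma)$. The vector $u_\gamma=v_\gamma-\min v_\gamma$ and the scalar $g_\gamma=(1-\gamma)\min v_\gamma\in[0,1]$ satisfy
\begin{equation}\label{eq:normalized}
u_\gamma+g_\gamma=\cT^*(\gamma u_\gamma).
\end{equation}
If $u_\gamma$ stays bounded along some sequence $\gamma\uparrow1$, then a limit point of $(u_\gamma,g_\gamma)$ along that sequence solves~\eqref{eq:bellman}.

Suppose instead that $\|u_\gamma\|_\infty\to\infty$. Along a subsequence, $u_\gamma/\|u_\gamma\|_\infty$ converges to a vector $w$ with $\min w=0$ and $\max w=1$. Divide~\eqref{eq:normalized} by $\|u_\gamma\|_\infty$. The terms coming from $r$ and $g_\gamma$ tend to zero uniformly, which leaves
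\[
w(s)=\max_{\phi\in\Delta(\cA)}\min_{q_s\in\cP_s}\sum_a\phi(a)\,q_{s,a}[w],\qquad s\in\cS.
\]
The sets $M=\{w=1\}$ and $Z=\{w=0\}$ are nonempty and disjoint. Since $0\le w\le1$, the last equation has two consequences.
\begin{enumerate}
\item[(i)] For $s\in M$, some action $a_s$ has $q_{s,a_s}(M)=1$ for every $q_s\in\cP_s$. Indeed, any action in the support of a maximizing $\phi$ will do.
\item[(ii)] For $s\in Z$, some $q_s\in\cP_s$ has $q_{s,a}(Z)=1$ for every $a$. Indeed, any minimizer against the uniform $\phi$ will do.
\end{enumerate}

\emph{Case 1: Assumption~\ref{ass:distance}.} Here $D(\cdot,p)$ is continuous on $\Delta(\cS)$ and $b>0$. Mixing every nominal row with a small amount of the uniform distribution thus gives an element of $\cP_s$ whose rows have full support. This contradicts~(i).

\emph{Case 2: Assumption~\ref{ass:divergence}.} Every feasible row $q$ with center $p$ has $q\ll p$ and $D(q,p)\le\zeta\delta$. If $q(x)=0<p(x)$ for some $x$, then Jensen's inequality and $f_k\ge0$ give, respectively,
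\[
D_{\mathrm{KL}}(q,p)\ge-\log p(\supp q)\ge\log\frac1{1-p_\wedge},
\qquad
D_{f_k}(q,p)\ge p(x)f_k(0)\ge\frac{p_\wedge}{k}.
\]
The radius condition excludes this, so $\supp q=\supp p$. By (ii), the nominal process cannot leave $Z$ under any policy. By (i), it cannot leave $M$ under a stationary policy that plays $a_s$ at each $s\in M$. A nonempty closed set of a finite Markov chain contains a recurrent state, so both $Z$ and $M$ meet the set $C$ of Definition~\ref{def:wc}. But no state of $C\cap M$ can be reached from $C\cap Z$, a contradiction.
\end{proof}

\section{Perturbation Bounds}\label{app:perturbation}

This appendix bounds the operator error for all eight models at once. For $\eta\in(0,1)$, define the good event
\[
\Omega_\eta=\bigl\{\,|\widehat p_{s,a}(x)-p_{s,a}(x)|\le\eta\,p_{s,a}(x)\ \text{ for all }s,a,x\,\bigr\}.
\]

\begin{lemma}\label{lem:perturbation}
On $\Omega_\eta$, for all $v\in\mathbb R^{\cS}$ and $\pi\in\Pi_{\mathrm{SR}}$,
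\[
\|\widehat\cT^\pi(v)-\cT^\pi(v)\|_\infty\le\eta\bigl(1+\Span(v)\bigr).
\]
The same bound holds for $\|\widehat\cT^*(v)-\cT^*(v)\|_\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: a common mixture does not increase the cost.} For $q,p,\nu\in\Delta(\cS)$, put $q'=(1-\eta)q+\eta\nu$ and $p'=(1-\eta)p+\eta\nu$. We claim that
\begin{equation}\label{eq:mixture}
D(q',p')\le(1-\eta)D(q,p)\le D(q,p).
\end{equation}
This is joint convexity together with $D(\nu,\nu)=0$, and it can be checked directly. For total variation, $q'-p'=(1-\eta)(q-p)$. For $W_\ell^\ell$, mix an optimal coupling of $q$ and $p$ with the diagonal coupling of $\nu$, which costs nothing. For a divergence, we may assume $q\ll p$, so that $q'\ll p'$. Outside $\supp p$ we have $q'=p'$, and those terms vanish because $f(1)=0$. At $x\in\supp p$, the ratio $q'(x)/p'(x)$ is a convex combination of $q(x)/p(x)$ and $1$, with weight $(1-\eta)p(x)/p'(x)$ on the former. Convexity of $f$ gives
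\[
p'(x)f\bigl(q'(x)/p'(x)\bigr)\le(1-\eta)\,p(x)f\bigl(q(x)/p(x)\bigr),
\]
and summing over $x$ proves~\eqref{eq:mixture}.

\emph{Step 2: moving the center.} On $\Omega_\eta$ we have $\widehat p_{s,a}\ge(1-\eta)p_{s,a}$. Hence
\[
\widehat p_{s,a}=(1-\eta)p_{s,a}+\eta\nu_{s,a}\qquad\text{for some }\nu_{s,a}\in\Delta(\cS).
\]
Let $q_s\in\cP_s$ attain the minimum in $\cT^\pi(v)(s)$, and set
\[
\widehat q_{s,a}=(1-\eta)q_{s,a}+\eta\nu_{s,a}.
\]
By~\eqref{eq:mixture}, $D(\widehat q_{s,a},\widehat p_{s,a})\le D(q_{s,a},p_{s,a})$ for every $a$. Thus $\widehat q_s\in\widehat\cP_s$ under either rectangularity structure. For $z=r(s,a,\cdot)+v$,
\[
\widehat q_{s,a}[z]-q_{s,a}[z]=\eta\bigl(\nu_{s,a}[z]-q_{s,a}[z]\bigr)\le\eta\Span(z)\le\eta\bigl(1+\Span(v)\bigr).
\]
Averaging over $a$ with weights $\pi(a\mid s)$ gives
\[
\widehat\cT^\pi(v)(s)\le\cT^\pi(v)(s)+\eta\bigl(1+\Span(v)\bigr).
\]
On $\Omega_\eta$ we also have $(1-\eta)\widehat p_{s,a}\le(1-\eta^2)p_{s,a}\le p_{s,a}$. The same argument therefore applies with the two centers exchanged, which proves the first bound. Maximizing over $\pi(\cdot\mid s)$ gives the second.
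\end{proof}

\section{Main Results}\label{app:main}

We first bound both errors deterministically on the good event, and then choose $\eta$.

\begin{lemma}\label{lem:deterministic}
Let $(u,g)$ solve~\eqref{eq:bellman}, and put $H=\max\{1,\Span(u)\}$. On $\Omega_\eta$, the following holds for every $\gamma$ with $0<1-\gamma\le\eta$. If $\widehat\pi\in\Pi_{\mathrm{SR}}$ and $\widehat v=\widehat\cT^*(\gamma\widehat v)=\widehat\cT^{\widehat\pi}(\gamma\widehat v)$, then
\[
\|(1-\gamma)\widehat v-g\|_\infty\le3\eta H
\qquad\text{and}\qquad
0\le g-g_\delta^{\widehat\pi}\le\frac{10\eta^2H}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
\emph{Gain estimation.} Lemma~\ref{lem:perturbation} and~\eqref{eq:bellman} give
\[
\|\widehat\cT^*(u)-u-g\|_\infty\le2\eta H,
\]
and this remains true if a constant is added to $u$. Shift $u$ so that $0\le u\le H$, and let $c=\max(\widehat v-u)$. Then $\gamma\widehat v\le\gamma u+\gamma c\le u+\gamma c$, so
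\[
\widehat v=\widehat\cT^*(\gamma\widehat v)\le\widehat\cT^*(u)+\gamma c\le u+g+2\eta H+\gamma c.
\]
Subtracting $u$ and taking the maximum gives $(1-\gamma)c\le g+2\eta H$. Since $\widehat v\le c+H$ and $1-\gamma\le\eta$, we obtain $(1-\gamma)\widehat v\le g+3\eta H$.

For the lower bound, shift $u$ so that $-H\le u\le0$, and let $c=\min(\widehat v-u)$. Now $\gamma\widehat v\ge u+\gamma c$, so $\widehat v\ge u+g-2\eta H+\gamma c$ and $(1-\gamma)c\ge g-2\eta H$. Since $\widehat v\ge c-H$, we obtain $(1-\gamma)\widehat v\ge g-3\eta H$.

\emph{Policy learning.} Put $v=\gamma\widehat v$. The bound just proved gives
\[
\widehat\cT^{\widehat\pi}(v)-v=(1-\gamma)\widehat v\ge g-3\eta H
\qquad\text{and}\qquad
\Span(v)\le\frac{6\eta H}{1-\gamma}.
\]
Lemma~\ref{lem:perturbation} holds on $\Omega_\eta$ for all vectors and policies, including those that depend on the samples. Therefore
\[
\cT^{\widehat\pi}(v)-v\ge g-3\eta H-\eta-\frac{6\eta^2H}{1-\gamma}\ge g-\frac{10\eta^2H}{1-\gamma},
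\]
where the last step uses $H\ge1$ and $\eta/(1-\gamma)\ge1$. Lemma~\ref{lem:verification}(a) turns this into the required lower bound on $g_\delta^{\widehat\pi}$. Lemma~\ref{lem:verification}(b), applied to $u$, gives $g_\delta^{\widehat\pi}\le g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\sqrt{3L/(np_\wedge)}$, which is less than $1$ by the condition on $n$. The Chernoff bound \citep[Corollary~4.6]{mitzenmacher} states that a binomial variable $X$ with mean $\mu$ satisfies
\[
\mathbb P(|X-\mu|\ge\eta\mu)\le2e^{-\mu\eta^2/3},\qquad0<\eta<1.
\]
Apply it to each count $n\widehat p_{s,a}(x)$ with $p_{s,a}(x)>0$, whose mean is at least $np_\wedge$. All other counts vanish almost surely. A union bound gives
\[
\mathbb P(\Omega_\eta)\ge1-2|\cS|^2|\cA|e^{-L}=1-\beta.
\]
Since $3L>3\log2>2$ and $p_\wedge\le1$, we have $1-\gamma=n^{-1/2}\le\eta$. On $\Omega_\eta$, Lemma~\ref{lem:deterministic} thus bounds the two errors by
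\[
3\eta H\le6H\sqrt{\frac{L}{np_\wedge}}
\qquad\text{and}\qquad
10\eta^2H\sqrt n=\frac{30HL}{p_\wedge\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
Keep the same $\eta$, which is now at most $1/2$. On $\Omega_\eta$, the empirical and nominal supports agree and $np_\wedge/2\le N_\wedge\le3np_\wedge/2$. Since $3L>2$, it follows that $1-\gamma\le\sqrt{2/(np_\wedge)}\le\eta$. Lemma~\ref{lem:deterministic} gives the same gain bound as before, and a policy error of at most
\[
10\eta^2H\sqrt{N_\wedge}\le\frac{30\sqrt{3/2}\,HL}{\sqrt{np_\wedge}}\le\frac{37HL}{\sqrt{np_\wedge}}.\qedhere
\]
\end{proof}

\end{document}
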